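\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{exm}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\nullsp}{Null}
\DeclareMathOperator{\supprt}{supp}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}

\title{\LARGE \bf Sparse Recovery over Graph Incidence Matrices\\ via Vertex Potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
When the dictionary is the incidence matrix of a graph of girth $g$, $\ell_1$-minimization reconstructs all $s$-sparse signals if and only if $s<g/2$. Zhao, Kaba, Vidal, Robinson, and Mallada proved this by identifying the extreme points of a section of the $\ell_1$-ball. In this paper, we obtain it from one linear combination of the rows of the incidence matrix, whose coefficients are truncated graph distances. The rest is the triangle inequality: no convex geometry, rank computation, or decomposition into cycles is needed. A second choice of coefficients gives short proofs of their other two theorems, which describe the nullspace property and support-dependent recovery in terms of simple cycles.
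\end{abstract}

\section{INTRODUCTION}

Sparse recovery asks for a signal $\bar x\in\mathbb{R}^n$ with few nonzero entries, given an underdetermined set of linear measurements $A\bar x$ \cite{FR}. The standard estimate is a solution of
\begin{equation}\label{eq:l1}
\min_x \|x\|_1 \ \text{ s.t. } \ Ax=A\bar x,
\end{equation}
and we say that $\bar x$ is \emph{recovered} if it is the only solution. Recovery of all $s$-sparse signals is equivalent to the \emph{Nullspace Property} (NUP) of order $s$ \cite{FR}, whose verification is NP-hard for general matrices \cite{TP}.

The situation is much better in networks, where $\bar x$ is a flow on the edges of a graph, the measurements are the net inflows at the vertices, and $A$ is the incidence matrix. The main theorem of Zhao, Kaba, Vidal, Robinson, and Mallada \cite[Thm.~2]{ZKVRM} states that all $s$-sparse signals are then recovered exactly when $s$ is less than half the girth. They deduce it from a description of the NUP by simple cycles \cite[Thm.~1]{ZKVRM}, which also determines the supports on which recovery always succeeds \cite[Thm.~3]{ZKVRM}.

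The proof in \cite{ZKVRM} maximizes a convex function over the intersection of the nullspace with the $\ell_1$-ball. It bounds the sparsity of the extreme points by descending through the faces of the ball, and then uses the rank formula for incidence matrices and the description of the cycle space to recognize these points as cycles. The journal version \cite{KZVRM} also works with extreme points, which it identifies with vectors of minimal support.

Two other routes are available from older results. The first, which we regard as folklore, is flow decomposition \cite[Sec.~3.5]{AMO}. One orients the edges along a nullspace vector, finds a directed cycle in its support, subtracts a multiple of that cycle, and inducts on the support. The norms of the pieces then add up. The second starts from a bound of Liu and Xia \cite[Thm.~3]{LX} on the nullspace vectors of binary matrices. Their proof grows a local tree in the Tanner graph, derives an equation for each level, and combines these according to signs and parities. After subdividing the edges, their bound implies the inequality in Lemma~\ref{lem:girth} below (see Remark~\ref{rem:LX}).

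Our aim is a proof that is simpler than each of these. The contributions are the following:
\begin{enumerate}
\item We prove the girth theorem by multiplying the equation $A\eta=0$ by one explicit vector of distances. The proof has no induction and never looks at the signs or the support of $\eta$.
\item With heaviest paths in place of distances, the same multiplication proves the other two theorems of \cite{ZKVRM}. This part reorients the edges, but it does not decompose $\eta$.
\end{enumerate}

The theorems belong to \cite{ZKVRM}, and the tools are classical. Potentials defined by optimal paths go back at least to Gallai \cite{Gallai} (see \cite[Ch.~8]{Schrijver}). Bounding each coordinate of a nullspace vector through a combination of rows is the idea behind the verifiable conditions of Juditsky and Nemirovski \cite{JN}. What we add is the choice of potentials and the resulting derivation. None of the proofs below relies on a cited result.

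Section II fixes the notation and proves three elementary facts. Section III proves the theorems, Section IV works through two examples, and Section V concludes.

\section{PRELIMINARIES}

\subsection{Notation}
For $x\in\mathbb{R}^n$ and $S\subseteq\{1,\dots,n\}$, we write $\|x_S\|_1=\sum_{j\in S}|x_j|$, and $S^c$ is the complement of $S$. The set of indices at which $x$ is nonzero is $\supprt(x)$. For an integer $s\geq 0$, we call $x$ \emph{$s$-sparse} when $|\supprt(x)|\leq s$. We write $\nullsp(A)=\{\eta : A\eta=0\}$.

\subsection{Graph theory}
Throughout, $\cG$ is a directed graph with $m$ vertices and edges $e_1,\dots,e_n$. It is \emph{simple}: it has no loops, and two vertices are joined by at most one edge, whatever its direction. Paths and simple cycles do not repeat vertices and may use edges in either direction. A path is \emph{directed} if it uses all of its edges forward; a single vertex counts as a directed path.

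We identify a simple cycle $\cC$ with the set of indices of its edges. As in \cite{ZKVRM}, we assume that a simple cycle exists, and the \emph{girth} is $g=\min_{\cC}|\cC|$. Unlike \cite{ZKVRM}, we do not assume that $\cG$ is connected.

From now on, $A\in\mathbb{R}^{m\times n}$ is the incidence matrix of $\cG$. If $e_j=(u,v)$, then column $j$ has $-1$ in row $u$, $+1$ in row $v$, and zeros elsewhere. Traversing a simple cycle $\cC$ defines a vector $w(\cC)\in\mathbb{R}^n$ that equals $+1$ on the edges used forward, $-1$ on those used backward, and $0$ elsewhere. The traversal enters each vertex as often as it leaves, so $Aw(\cC)=0$.

A \emph{potential} is a real function $p$ on the vertices, viewed as a vector in $\mathbb{R}^m$. Its increment along $e_j=(u,v)$ is $\Delta_jp:=p(v)-p(u)$, the $j$th entry of $p^TA$. Hence
\begin{equation}\label{eq:key}
\sum_{j=1}^n(\Delta_jp)\,\eta_j=p^TA\eta=0\quad\text{for all }\eta\in\nullsp(A).
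\end{equation}

\subsection{Sparse Recovery}
The feasible points of \eqref{eq:l1} are the vectors $\bar x+\eta$ with $\eta\in\nullsp(A)$. If $\supprt(\bar x)\subseteq S$, the triangle inequality on $S$ gives the usual estimate
\begin{align}
\|\bar x+\eta\|_1&\geq\|\bar x\|_1-\|\eta_S\|_1+\|\eta_{S^c}\|_1\nonumber\\
&=\|\bar x\|_1+\|\eta\|_1-2\|\eta_S\|_1.\label{eq:tri}
\end{align}
In the other direction, one cycle can prevent recovery.

\begin{lemma}\label{lem:fail}
If $|S\cap\cC|\geq|\cC|/2$ for some simple cycle $\cC$, then some signal supported in $S$ is not recovered.
\end{lemma}
\begin{proof}
Let $\bar x$ agree with $w(\cC)$ on $S$ and vanish elsewhere. Then $x=\bar x-w(\cC)$ is feasible, differs from $\bar x$, and satisfies $\|x\|_1=|\cC\setminus S|\leq|S\cap\cC|=\|\bar x\|_1$.
\end{proof}

\section{Main Results}

By \eqref{eq:tri}, recovery is guaranteed once $S$ carries less than half of the norm of every nonzero nullspace vector. This raises two questions:
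\begin{enumerate}
\item What fraction of $\|\eta\|_1$ can one edge carry?
\item What fraction can a prescribed set of edges carry?
\end{enumerate}
We answer each by substituting a potential into \eqref{eq:key}. The girth theorem needs only the first answer.

\subsection{Girth Guarantees for Sparse Recovery}

\begin{lemma}\label{lem:girth}
Every $\eta\in\nullsp(A)$ satisfies $g|\eta_j|\leq\|\eta\|_1$ for all $j$.
\end{lemma}
\begin{proof}
Write $e_j=(u,v)$. Let $d(a)$ be the least number of edges in a path from $u$ to $a$ that avoids $e_j$, with $d(a)=\infty$ if there is no such path. Set
$$p(a)=\min\{d(a),\,g-1\}.$$
A path from $u$ to $v$ that avoids $e_j$ forms a simple cycle with $e_j$, so $d(v)\geq g-1$. As $d(u)=0$, we get $\Delta_jp=g-1$. At the two ends of any other edge $e_k$, the values of $d$ are both infinite or differ by at most one, so $|\Delta_kp|\leq1$. Now \eqref{eq:key} gives
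$$(g-1)|\eta_j|=\Big|\sum_{k\neq j}(\Delta_kp)\,\eta_k\Big|\leq\|\eta\|_1-|\eta_j|,$$
which is the claim.
\end{proof}

The main theorem follows at once.

\begin{thm}[{\cite[Thm.~2]{ZKVRM}}]\label{thm:girth}
Problem \eqref{eq:l1} recovers every $s$-sparse signal if and only if $s<g/2$.
\end{thm}
\begin{proof}
Let $s<g/2$, let $\bar x$ be $s$-sparse with support $S$, and let $0\neq\eta\in\nullsp(A)$. Lemma~\ref{lem:girth} gives $\|\eta_S\|_1\leq(s/g)\|\eta\|_1$, so by \eqref{eq:tri},
$$\|\bar x+\eta\|_1\geq\|\bar x\|_1+\Big(1-\frac{2s}{g}\Big)\|\eta\|_1>\|\bar x\|_1.$$
If $s\geq g/2$, apply Lemma~\ref{lem:fail} to a set $S$ of $\lceil g/2\rceil\leq s$ edges of a shortest cycle.
\end{proof}

\begin{remark}
Lemma~\ref{lem:girth} also gives the \emph{nullspace constant}, the largest value of $\|\eta_S\|_1/\|\eta\|_1$ over $|S|\leq s$ and $0\neq\eta\in\nullsp(A)$. It is at most $\min\{s/g,1\}$, and a shortest cycle attains this value. As observed in \cite{ZKVRM}, the NUP can therefore be tested in polynomial time by computing the girth.
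\end{remark}

\begin{remark}\label{rem:LX}
The inequality in Lemma~\ref{lem:girth} is implicit in \cite{LX}. Subdivide each edge $e_j$, and put $-\eta_j$ on its first half and $\eta_j$ on its second half. The resulting vector has norm $2\|\eta\|_1$ and lies in the nullspace of the unsigned incidence matrix of the subdivided graph. That matrix has column weight $2$ and Tanner girth $4g$, for which \cite[Thm.~3]{LX} bounds every entry by $1/(2g)$ times the norm. The potential $p$ replaces both this reduction and the tree argument of \cite{LX}.
\end{remark}

\subsection{Cycle Characterization of the Nullspace Property}

For the second question, define
$$\rho(S):=\max_{\cC}\frac{|S\cap\cC|}{|\cC|},$$
where $\cC$ ranges over the simple cycles. Let $W_1$ consist of the normalized cycle vectors $z=w(\cC)/|\cC|$. Each of them lies in $\nullsp(A)$ and satisfies
\begin{equation}\label{eq:z}
\|z\|_1=1,\qquad \|z_S\|_1=\frac{|S\cap\cC|}{|\cC|}.
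\end{equation}

\begin{thm}[{\cite[Thm.~1]{ZKVRM}}]\label{thm:cycles}
For every $S\subseteq\{1,\dots,n\}$,
$$\max_{\eta\in\nullsp(A),\ \|\eta\|_1\leq1}\|\eta_S\|_1=\max_{z\in W_1}\|z_S\|_1=\rho(S).$$
\end{thm}
\begin{proof}
By \eqref{eq:z}, it suffices to show that each $\eta\in\nullsp(A)$ satisfies
\begin{equation}\label{eq:rho}
\|\eta_S\|_1\leq\rho(S)\|\eta\|_1.
\end{equation}
Reversing $e_j$ while negating $\eta_j$ preserves $A\eta$ and both sides of \eqref{eq:rho}, so we may assume that $\eta\geq0$.

Give $e_j$ the weight $c_j=1-\rho(S)$ if $j\in S$, and $c_j=-\rho(S)$ otherwise. Every simple cycle then has total weight $|S\cap\cC|-\rho(S)|\cC|\leq0$. Let $p(a)$ be the largest total weight among the finitely many directed paths that end at $a$.

For an edge $e_j=(u,v)$, append $e_j$ to a directed path of weight $p(u)$ ending at $u$. The result is a directed path ending at $v$ or, if $v$ was already visited, such a path followed by a simple cycle. The cycle has nonpositive weight, so in both cases $p(u)+c_j\leq p(v)$. Thus $c_j\leq\Delta_jp$ for all $j$, and \eqref{eq:key} gives
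$$\|\eta_S\|_1-\rho(S)\|\eta\|_1=\sum_jc_j\eta_j\leq\sum_j(\Delta_jp)\,\eta_j=0,$$
which is \eqref{eq:rho}.
\end{proof}

\begin{remark}
This $p$ is the standard potential that certifies an optimal mean cycle \cite{Gallai}, \cite[Ch.~8]{Schrijver}. The proof is the linear programming dual of the flow decomposition argument. It keeps the reorientation, and replaces the repeated extraction of cycles by one inequality per edge.
\end{remark}

\subsection{Recovery on a Prescribed Support}

\begin{thm}[{\cite[Thm.~3]{ZKVRM}}]\label{thm:support}
Let $S\subseteq\{1,\dots,n\}$. Problem \eqref{eq:l1} recovers every signal supported in $S$ if and only if $\rho(S)<1/2$.
\end{thm}
\begin{proof}
For $\supprt(\bar x)\subseteq S$ and $\eta\in\nullsp(A)$, inequalities \eqref{eq:tri} and \eqref{eq:rho} give
$$\|\bar x+\eta\|_1\geq\|\bar x\|_1+(1-2\rho(S))\|\eta\|_1.$$
If $\rho(S)<1/2$, the last term is positive for all $\eta\neq0$, so $\bar x$ is recovered. If $\rho(S)\geq1/2$, Lemma~\ref{lem:fail} applies.
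\end{proof}

\section{Examples}

Both examples use the graph of \cite[Fig.~1]{ZKVRM}. It has girth $4$, vertices $1,\dots,9$, and edges $e_1,\dots,e_{10}$ given in order by
\begin{gather*}
(1,2),\ (2,3),\ (3,4),\ (1,4),\ (3,5),\\
(5,6),\ (6,7),\ (8,7),\ (8,2),\ (9,6).
\end{gather*}

\begin{exm}
For the edge $e_2=(2,3)$, the potential in Lemma~\ref{lem:girth} is $p=(1,0,3,2,3,3,2,1,3)$, and \eqref{eq:key} reads
$$3\eta_2=\eta_1+\eta_3-\eta_4+\eta_7-\eta_8+\eta_9.$$
This one equation shows that $4|\eta_2|\leq\|\eta\|_1$ on the whole nullspace.
\end{exm}

The proof of Theorem~\ref{thm:girth} never uses the order of the real numbers on the entries of a signal. It therefore holds unchanged when the entries lie in $\mathbb{C}$, or in any nonzero real normed space with norm $|\cdot|$; in Lemma~\ref{lem:fail} one multiplies $w(\cC)$ by a unit vector. The next example shows that the decomposition used in the flow argument need not exist in that setting, so it is not concealed in our proof.

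\begin{exm}
Three edge-disjoint paths lead from vertex $2$ to vertex $3$. Send the amounts $1,\omega,\omega^2$ along them, where $\omega=e^{2\pi i/3}$. These amounts sum to zero, so the resulting complex vector $\eta$ satisfies $A\eta=0$.

Suppose that $\eta=\sum_kt_kw(\cC_k)$, with nonzero $t_k\in\mathbb{C}$ and $\|\eta\|_1=\sum_k|t_k|\,|\cC_k|$. Equality in the triangle inequality forces $t_kw(\cC_k)_j$ to be a positive multiple of $\eta_j$ for every $j\in\cC_k$. Each simple cycle goes out along one of the three paths and returns along another. Hence two of the numbers $1,\omega,\omega^2$ would have a negative real ratio, which is false. So $\eta$ has no such decomposition, while the proof of Lemma~\ref{lem:girth} still applies to it.
\end{exm}

\section{Conclusion}

We gave self-contained proofs of the three theorems of \cite{ZKVRM} from the identity $p^TA\eta=0$. Truncated distances show that no edge carries more than a $1/g$ fraction of the norm of a nullspace vector, which yields the threshold $s<g/2$. Heaviest directed paths give the exact fraction for any set of edges, and with it the support-dependent criterion.

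\end{document}
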